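# Top-$k$ data selection over noisy links: energy limits and the role of short cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the total transmit energy that $n$ agents need to find the $k$-th largest of their integer measurements, $k\le n/2$, when each broadcast reaches the neighbors with independent Gaussian noise of unit variance. We prove a lower bound for all interactive protocols on every connected graph. An algorithm matches it, up to polylogarithmic factors, on several families of graphs with maximum degree $d$. If the graph can be partitioned into $O(n/d)$ cliques, the energy is $n/d+\sqrt{kn/d}$. If it has no cycle of length at most $2\lceil\log_2\log_2 d\rceil+2$, the energy is $k$ plus the domination number. The median thus costs about $n/\sqrt d$ in the first case and about $n$ in the second, however large the degree. The lower bound rests on a recursion that takes the square root of the effective degree at each hop.

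## 1. Introduction

Identifying the $k$ largest of $n$ distributed measurements is a basic step in sensor selection, remote estimation and distributed learning. When the agents run on batteries and their links are noisy, a principal cost of this step is the energy spent on transmission.

Zhang and Vasconcelos (2022) formulated the task as sample quantile inference. In their model, each agent broadcasts one real number per round, and each neighbor receives it with independent additive noise. They proved that a two-time-scale subgradient method converges almost surely, and noted that the effect of $k$ and of the graph on its performance is hard to characterize. We ask this question for the best possible algorithm: how much energy does exact selection require, and which property of the graph determines it?

An agent with $d$ neighbors is heard $d$ times for the price of one transmission. One might therefore expect high degree and fast mixing to reduce the cost. We show that this happens, beyond logarithmic factors, only if the graph has short cycles. In a clique, the listeners can pool their weak observations cheaply. If the graph looks like a tree up to distance about $\log_2\log_2 d$, no protocol can do so. For the median, a ring lattice is consequently cheaper than a sparse random graph of comparable degree by a factor of $\sqrt d$, up to polylogarithmic factors.

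For noiseless links, the number of rounds needed for selection was studied by Kuhn et al. (2007), Haeupler et al. (2018), and Zhang and Vasconcelos (2024). Computation by noisy binary broadcasts was studied on the complete graph by Gallager (1988), Kushilevitz and Mansour (1998), and Goyal et al. (2008). It was studied on random geometric graphs by Ying et al. (2007) and Dutta et al. (2015), and on general graphs, for collecting all the data, by Yang et al. (2015). These works count transmissions of a fixed strength. Their lower bounds do not cover protocols that spread a small energy over arbitrarily many weak transmissions.

Our analysis is closest to two lines of work. The step that compares neighboring datasets adapts the distributed data processing inequality of Braverman et al. (2016). By itself, this step sees only the degree. The dependence on cycles comes from a new recursion, inequality (6), which is proved by reverse hypercontractivity. Liu and Özgür (2020) used that tool to bound the information passing through a single relay. Here it is applied to all neighbors of an agent at once, under unrestricted feedback, and is then iterated. Our algorithm borrows the pooling of weak votes from Kushilevitz and Mansour (1998), and amplification by repeated majority as in Feinerman et al. (2014).

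## 2. Problem setup

Consider $n\ge3$ agents on a connected undirected graph $\mathcal G$ with neighborhoods $\mathcal N_i$ and maximum degree $d$. Agent $i$ holds $z_i\in\{1,\dots,M\}$, where $M\ge 3$. For $1\le k\le n-1$, let $\theta$ be the $k$-th largest datum, counted with multiplicity, and put $\kappa=\min\{k,n-k\}$. An agent that knows $\theta$ selects itself when $z_i\ge\theta$.

In round $t$, agent $i$ broadcasts $m_i(t)\in\mathbb R$, and each $j\in\mathcal N_i$ receives
$$y_{ij}(t)=m_i(t)+v_{ij}(t).$$

**Assumption 1.** The variables $v_{ij}(t)$ are i.i.d. $N(0,\sigma^2)$ over directed links and rounds.

A *protocol* runs for an arbitrary fixed number $T$ of rounds. Each message and final output of an agent is a measurable function of its datum, its earlier receptions, and a random seed independent of the noise. The seed may contain shared and private randomness. The protocol may depend on $\mathcal G,k,M,\sigma$, and memory is unlimited. Its *energy* is
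$$\max_z\ \mathbf E\sum_{i=1}^n\|m_i\|^2,\qquad m_i=(m_i(1),\dots,m_i(T)).$$
For $0<\delta\le1/3$, let $E^*$ be the infimum of the energy over protocols in which, for every dataset, all agents output $\theta$ with probability at least $1-\delta$.

A natural strategy is to search for $\theta$ by bisection, letting about $\kappa$ agents announce themselves loudly enough for one neighbor to decode. The announcements cost about $\sigma^2\kappa$. However, the $d$ neighbors of an agent could jointly detect a signal with $d$ times less energy. The question is how much of this gain survives the cost of combining their observations.

Three graph parameters enter the answer. The first is the domination number $\gamma$, the least size of a set that contains or is adjacent to every agent. The second is the least number $q$ of cliques that partition the agents. Note that $\gamma\le q$.

The third measures short cycles. Fix an integer $r\ge0$. Call two neighbors of $j$ related if they are joined by a path of length at most $2r$ that avoids $j$. The classes of the equivalence relation so generated are the *circles* of $j$. Let $\omega_r$ be the largest size of a circle of any agent, and define the *effective degree*
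$$d_r=\omega_r\,(d/\omega_r)^{2^{-r}}.$$
Thus $d_0=d$. If there is no cycle of length at most $2r+2$, then $\omega_r=1$ and $d_r=d^{2^{-r}}$. On every graph, $d_r\le2\omega_r$ once $r\ge\log_2\log_2d$.

Logarithms are natural unless marked otherwise, and $c,C$ denote positive absolute constants.

## 3. Distributed algorithm and main result

Let $L=C_0\log(nM/\delta)$, where $C_0$ is a large absolute constant. All amplitudes in this section are in units of $\sigma$. Integers are sent bit by bit with amplitude $\pm\sqrt{2L}$.

Extend a minimum dominating set to a connected set of at most $3\gamma$ agents, called the *backbone*. Assign every agent to a backbone agent that is itself or a neighbor. Fix a partition into $q$ cliques and put $g=\lceil\sqrt{\kappa/q}\,\rceil$. A clique of size $h$ is *large* if $\kappa>q$ and $h\ge\max\{g,72L\}$. Split each large clique into $g$ groups of size at most $2h/g$. Each of its members simulates a link from itself by adding private Gaussian noise to its own message.

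The subroutine COUNT finds the number of *active* agents in three steps.

1. **Announcement.** An active agent in a large clique sends $A=\sqrt{144L/g}$. Any other active agent sends $\sqrt{8L}$, and its backbone agent detects it using the threshold $\sqrt{2L}$. Inactive agents send $0$.

2. **Pooling.** For each group $S$ of a large clique, the clique finds the number $N_S$ of active agents in $S$ by bisection. To compare $N_S$ with a half-integer $\tau$, each member $j$ sets
$$s_j=\operatorname{sign}\Big(\sum_{i\in S}y_{ij}-A\tau\Big),$$
using its receptions from step 1. For $\lceil\log h\rceil$ rounds, each member sends $6s_j/\sqrt h$ and replaces $s_j$ by the sign of the sum of its $h$ receptions from the clique. One more such round, with amplitude $\sqrt{8L/h}$, gives the result of the comparison.

3. **Aggregation.** One member of each large clique reports the clique's count to the backbone. The counts are added along a spanning tree of the backbone, and the total is broadcast back to all agents.

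> **Algorithm 1: Selection by pooled counting**
>
> Set $x_-=1$ and $x_+=M$. While $x_-<x_+$:
>
> 1. Set $x=\lceil(x_-+x_+)/2\rceil$.
> 2. For $\ell=\lceil\log_2n\rceil,\dots,0$, run COUNT. Each agent with $z_i\ge x$ is active independently with probability $2^{-\ell}$, unless an earlier count for this $x$ was at least $k$. All other agents are inactive.
> 3. If some count was at least $k$, set $x_-=x$. Otherwise set $x_+=x-1$.
>
> Output $x_-$.

Every bisection is allotted its worst-case number of steps, so the schedule is fixed. If $k>n/2$, we run the algorithm with data $M+1-z_i$ and rank $n-k+1$, and reflect the answer. The rank used is then always at most $2\kappa$.

**Theorem 1.** *Under Assumption 1, for every connected graph $\mathcal G$, every $1\le k\le n-1$, and every integer $r\ge0$,*
$$\frac{c\,\sigma^2}{\log(2d)}\left(\gamma+\min\Big\{\kappa,\sqrt{\kappa n/d_r}\Big\}\right)\ \le\ E^*\ \le\ C\sigma^2L^4\Big(\gamma+\min\big\{\kappa,\sqrt{\kappa q}\big\}\Big).\tag{1}$$
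*Algorithm 1 achieves the upper bound.*

The two sides agree within a factor $O(L^5)$ whenever $\min\{\kappa,q\}=O(n/d_r)$ for some $r$. The proof also shows that the second term of the lower bound holds when just one designated agent has to decide whether it is selected.

## 4. Energy analysis

**Proof of Theorem 1.** Part 1 proves the upper bound. Parts 2 and 3 bound the information that suitable partial transcripts carry about the link noises. Part 4 shows that this information must be large if one datum is to change the answer. Part 5 treats the term $\gamma$.

### Part 1: The algorithm

Scale so that $\sigma=1$. Each reception of a bit, and each detection by a backbone agent, fails with probability at most $e^{-L}$.

Consider a comparison in a large clique, say with $N_S>\tau$. Put $\zeta=\sqrt{2L/h}\le1/6$ and $\bar s=h^{-1}\sum_js_j$. For a standard Gaussian $Z$, the function $\psi(x)=\mathbf E\operatorname{sign}(x+Z)$ satisfies $\psi(x)\ge\frac23\min\{x,1\}$ for $x\ge0$.

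The initial signs are independent, with mean at least
$$\psi\big(A/(2\sqrt{|S|})\big)\ge\psi(3\zeta)\ge2\zeta .$$
By Hoeffding's inequality, $\bar s\ge\zeta$ except with probability $e^{-L}$. Given $\bar s\ge\zeta$, the next signs are independent with mean $\psi(6\bar s)$. Except with probability $e^{-L}$, their average is at least
$$\min\{4\bar s,2/3\}-\zeta\ge\min\{3\bar s,1/2\}.$$
After $\lceil\log h\rceil$ rounds we have $\bar s\ge1/2$, and in the last round each member errs with probability at most $e^{-L}$. The comparison uses energy $36\lceil\log h\rceil+8L=O(L)$.

The thresholds of a correct bisection are determined by $N_S$, so a union bound applies even though the receptions of step 1 are reused. The whole algorithm has $(nM)^{O(1)}$ failure events. For large $C_0$, all counts are therefore exact with probability at least $1-\delta/n$. Since the stage $\ell=0$ activates every agent with $z_i\ge x$ unless the count has already reached $k$, exact counts give the output $\theta$.

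With $N$ active agents, one call to COUNT uses energy at most
$$8LN+O(\gamma L^2)\quad\text{if }\kappa\le q,\qquad 144LN/g+O(qgL^2)\quad\text{if }\kappa>q.\tag{2}$$
The second bound includes the at most $q(g+72L)$ agents outside large cliques.

It remains to count activations. Suppose that the counts are exact, fix $x$, and let $\mu_\ell=2^{-\ell}|\{i:z_i\ge x\}|$. The stages with $\mu_\ell\le4k$ contribute at most $8k$ expected activations. A stage with $\mu_\ell>4k$ has active agents only if the preceding sample, of mean size $\mu_\ell/2$, had size below $k$. By Chernoff's bound, this has probability at most $e^{-\mu_\ell/16}$. These stages contribute at most $\sum_\ell\mu_\ell e^{-\mu_\ell/16}=O(1)$.

There are $O(L)$ values of $x$ and $O(L^2)$ calls to COUNT. The failure event adds at most one expected activation per call. The expected total is thus $O(\kappa L+L^2)$, and (2) gives the upper bound in (1).

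### Part 2: Records and private noise

Scale so that $\sigma^2=2$. Fix a protocol with error at most $1/3$ and energy at most $E$, where $E>0$. Fix an agent $o$, and let $a\in\{0,1\}$ indicate whether $o$ selects itself. In Parts 2 and 3 the dataset is fixed, and $e_j=\mathbf E\|m_j\|^2$. Densities and mutual informations are conditional on the seed, and expectations average over it. We write $\phi$ for the standard Gaussian density in any dimension.

Split each noise vector as $v_{ij}=U_{ij}+V_{ij}$, with independent standard Gaussian parts. Call $X_{ij}=m_i+U_{ij}$ the *record* of the directed link. The receptions of $j$ are then $X_{\cdot j}+V_{\cdot j}$. The joint density of $(V,X,a)$ is $\prod_j\Psi_j$, where
$$\Psi_j=\phi(V_{\cdot j})\,\chi_j\prod_{l\in\mathcal N_j}\phi(X_{jl}-m_j).\tag{3}$$
Here $m_j$ is a function of $X_{\cdot j}+V_{\cdot j}$. The factor $\chi_o$ is the indicator that $a$ is the decision computed from the receptions of $o$, and $\chi_j=1$ for $j\ne o$.

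For a set $F$ of edges, let $X^F$ consist of $a$ and the records, in both directions, of all edges outside $F$. The factor $\Psi_j$ involves only $a$, $V_{\cdot j}$ and the records at $j$. This gives the following Markov property.

**(M)** Given $X^F$, the families $(V_{\cdot u})_{u\in\mathcal C}$ are independent as $\mathcal C$ ranges over the components of the graph with edge set $F$. The conditional density for $\mathcal C$ is proportional to $\prod_{u\in\mathcal C}\Psi_u$, integrated over the erased records in $\mathcal C$. It depends only on $a$ and the unerased records of edges touching $\mathcal C$.

We now choose the edges to erase. Call a walk *open* if, at each interior vertex, the preceding and following vertices lie in different circles of that vertex. Open walks do not backtrack, and their subwalks are open.

We claim that distinct open walks of lengths between $0$ and $r+1$, starting at the same vertex, end at distinct vertices. Otherwise, a counterexample of least total length forms a cycle of length between $3$ and $2r+2$. One of the two walks has an interior vertex. The neighbors of this vertex on the cycle are joined by the rest of the cycle, a path of length at most $2r$. They lie in the same circle, which contradicts openness.

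For a directed link $(i,j)$ and $0\le s\le r$, consider the open walks of length at most $s+1$ that begin with $i,j$. Let $F^s_{ij}$ be the set of their edges after the first, and let $\mathcal C^s_{ij}$ be the set of their vertices after the first. In particular, $F^0_{ij}=\varnothing$ and $\mathcal C^0_{ij}=\{j\}$. Define
$$D^s_{ij}=I\big(V_{ij};X^{F^s_{ij}}\big),\qquad J_s=\sum_{(i,j)}D^s_{ij}.$$

By the claim, for each $j$ the sets $\mathcal C^s_{jl}$, $l\in\mathcal N_j$, are disjoint and do not contain $j$. They are therefore components for $F=\bigcup_lF^s_{jl}$, and so is $\{j\}$. For this $F$, property (M) gives
$$\text{the }V_{jl},\ l\in\mathcal N_j,\text{ are independent given }(X^F,V_{\cdot j}),\qquad I(V_{jl};X^F,V_{\cdot j})=D^s_{jl}.\tag{4}$$

The $V_{ij}$ are independent a priori, so $J_0\le I(V;X,a)$. Comparing the law of $X$ given $V$ with the standard Gaussian law yields
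$$J_0\le\log2+\tfrac12\sum_j|\mathcal N_j|\,e_j\le\log2+dE/2.\tag{5}$$
Since $D^s_{ij}\le D^0_{ij}$, all these quantities are finite.

### Part 3: The square-root recursion

Write $\omega=\omega_r$. We prove that for every agent $j$, every $s<r$ and every $\eta\in(0,1)$,
$$\sum_{i\in\mathcal N_j}D^{s+1}_{ij}\ \le\ \frac{\omega e_j}{2\eta}+\frac{\eta}{1-\eta}\sum_{l\in\mathcal N_j}D^s_{jl}+\log2.\tag{6}$$
The idea is to let the circles of $j$ share a fraction $\eta$ of the noise in their records. All circles then depend on $m_j$ through only $\omega$ noisy copies, which accounts for the first term. The second term pays for this change in the noise.

*Factorization.* Let $F=\bigcup_lF^s_{jl}$, and let $O$ be $X^F$ with the outgoing records $X_{jl}$ removed. Then $m=m_j$ is a function of $(V_{\cdot j},O)$. By (3), the density of $(V_{\cdot j},O,(X_{jl})_l)$ is
$$\phi(V_{\cdot j})\,\chi_j\,H(O)\prod_{l\in\mathcal N_j}\phi(X_{jl}-m)\,K_l(X_{jl};O).\tag{7}$$
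Here $K_l$ is the integral of $\prod_{u\in\mathcal C^s_{jl}}\Psi_u$ over the noises $V_{\cdot u}$ and the erased records of that component. The function $H$ collects the integrated factors of the remaining agents other than $j$.

Each message depends only on earlier rounds, so the Gaussian factors can be integrated backwards in time. Using $\chi_o\le1$ and $\phi\le1$, this shows that $K_l\le1$. It also shows that, for every fixed $(x_l)_l$,
$$\int H(O)\prod_lK_l(x_l;O)\,dO\le2.\tag{8}$$
The integral includes the sum over the two values of $a$.

Given $(V_{\cdot j},O)$, the vectors $U_{jl}=X_{jl}-m$ are independent, with densities
$$\pi_l(u)=\frac{K_l(m+u;O)\,\phi(u)}{\bar K_l},\qquad \bar K_l=\int K_l(m+u;O)\,\phi(u)\,du .$$
Agent $l$ sees $U_{jl}$ and $V_{jl}$ only through their sum, so their joint conditional density is symmetric. Hence $\pi_l$ is also the conditional density of $V_{jl}$. By (4),
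$$\mathbf E\,\mathrm{KL}(\pi_l\|\phi)=I(V_{jl};V_{\cdot j},O)\le D^s_{jl}.\tag{9}$$

*Test functions.* Let $i$ belong to the circle $B$ of $j$. By the definition of open walks,
$$F^{s+1}_{ij}=\bigcup_{l\in\mathcal N_j\setminus B}\big(\{jl\}\cup F^s_{jl}\big).$$
The component of $j$ for this edge set is $\{j\}\cup\bigcup_{l\notin B}\mathcal C^s_{jl}$. Since the sets $\mathcal C^s_{jl}$ are disjoint, every unerased record touching this component belongs to $O$ or to $X_B=(X_{jl})_{l\in B}$. By (M), the conditional density of $V_{ij}$ given $X^{F^{s+1}_{ij}}$ can be written as $f_i(v,X_B,O)\phi(v)$, where
$$\int f_i(v,x_B,O)\,\phi(v)\,dv\le1\ \text{ for all }x_B,O,\qquad \mathbf E\log f_i(V_{ij},X_B,O)=D^{s+1}_{ij}.\tag{10}$$
We bound $\sum_i\mathbf E\log f_i$ using only the first property in (10). By truncation from above and monotone convergence, we may assume that each $f_i$ is bounded.

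*Shared noise.* Let $Z_1,\dots,Z_\omega$ be fresh independent standard Gaussian vectors in $\mathbb R^T$, and put $Y_p=m+\sqrt\eta\,Z_p$. Choose labels $p(l)\in\{1,\dots,\omega\}$ that are distinct within each circle. For each circle $B$, define
$$g_B(x_B)=\prod_{i\in B}f_i(V_{ij},x_B,O)\,K_i(x_i;O),$$
$$G_B=\int g_B\Big(\big(Y_{p(l)}+\sqrt{1-\eta}\,w_l\big)_{l\in B}\Big)\,\phi(w)\,dw .$$

Condition on $(V_{\cdot j},O)$. The vectors $Z_{p(l)}$, $l\in B$, are independent. We may therefore apply Lemma 2 to the function $u\mapsto g_B((m+u_l)_{l\in B})$ and the density $\prod_{l\in B}\pi_l$. Note that
$$\int\pi_l(u)\log K_l(m+u;O)\,du=\log\bar K_l+\mathrm{KL}(\pi_l\|\phi).$$
Summing over circles, taking expectations and using (9), we obtain
$$\mathbf E\log\frac{\prod_BG_B}{\prod_l\bar K_l}\ \ge\ \sum_{i\in\mathcal N_j}\mathbf E\log f_i-\frac{\eta}{1-\eta}\sum_{l\in\mathcal N_j}D^s_{jl}.\tag{11}$$

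*Change of measure.* Let $\phi_\eta$ be the $N(0,\eta I)$ density, and set
$$W=\frac{\prod_BG_B}{\prod_l\bar K_l}\ \prod_{p=1}^{\omega}\frac{\phi_\eta(Y_p)}{\phi_\eta(Y_p-m)}.$$
By (7), the density of $(V_{\cdot j},O,Y)$ is $\phi(V_{\cdot j})\chi_jH\prod_l\bar K_l\prod_p\phi_\eta(Y_p-m)$. Therefore
$$\mathbf EW\le\int\phi(V_{\cdot j})\,H(O)\prod_BG_B\prod_p\phi_\eta(Y_p)\;dV_{\cdot j}\,dO\,dY .$$

Expand each $G_B$, and hold $Y$ and $w$ fixed. Each $V_{ij}$ now occurs only in $\phi(V_{ij})f_i$, which integrates to at most $1$ by (10). The integral over $O$ is then at most $2$ by (8). Hence $\mathbf EW\le2$, and Jensen's inequality gives $\mathbf E\log W\le\log2$.

The last product in $W$ has expected logarithm $-\omega e_j/(2\eta)$. Together with (11), this proves (6).

*Iteration.* Put $\beta_s=(d/\omega)^{2^{-s}}\ge1$. We claim that $J_s\le4\omega\beta_sE+2n$ for $s\le r$. For $s=0$ this follows from (5). For the inductive step, sum (6) over $j$ with $\eta=1/(1+2\beta_{s+1})$. Since $\beta_s=\beta_{s+1}^2$,
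$$J_{s+1}\le\tfrac32\,\omega\beta_{s+1}E+\frac{4\omega\beta_sE+2n}{2\beta_{s+1}}+n\log2\le4\omega\beta_{s+1}E+2n .$$
Thus, for every dataset,
$$J_r\le4d_rE+2n.\tag{12}$$

### Part 4: Changing one datum

Let $z_o=2$, and let all other data lie in $\{1,3\}$. If exactly $k-1$ agents hold $3$, the correct decision is $a=1$. If exactly $k$ do, it is $a=0$.

Pair a dataset of the first kind with one of the second kind whenever they differ at a single agent. Datasets of the two kinds have $n-k$ and $k$ partners, respectively. For a uniformly random pair, the expected energies of the differing agent in the two runs have a sum whose mean is at most
$$\frac E{n-k}+\frac Ek\le\frac{2E}{\kappa}.$$
For at least half of the pairs, this sum is at most $4E/\kappa$.

Put $b=48E/\kappa$. Since $\max\{k,n-k\}\ge n/2$, there are a dataset $z$ and a set $S$ of at least $n/4$ agents with the following property. For each $i\in S$, the partner $z'$ that differs from $z$ at $i$ satisfies, by Markov's inequality,
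$$\mathbf P_z(\|m_i\|^2>b)+\mathbf P_{z'}(\|m_i\|^2>b)\le1/12.\tag{13}$$
Let $c_0$ be a small absolute constant. If $b>c_0/\log(2d)$, then $E\ge c\kappa/\log(2d)$, as required. Assume from now on that $b\le c_0/\log(2d)$.

Fix $i\in S$ and run the protocol on $z$. Let $m$ and $m'$ be the messages that the rule of agent $i$ computes from its receptions with data $z_i$ and $z_i'$, respectively. Let $\tau$ be the first $t$ with $\sum_{u\le t}m(u)^2>b$, or $\infty$ if there is none. Define $\tau'$ in the same way from $m'$, and set
$$\Delta(t)=\big(m'(t)-m(t)\big)\,\mathbf 1\{t<\min(\tau,\tau')\}.$$
Then $\|\Delta\|^2\le4b$, and $\Delta(t)$ is determined before round $t$. Define
$$\Lambda_j=\exp\big(\langle\Delta,V_{ij}\rangle-\|\Delta\|^2/2\big),\qquad d\mathbf Q=\prod_{j\in\mathcal N_i}\Lambda_j\;d\mathbf P_z .$$
Under $\mathbf Q$, the receptions have the law of a run in which agent $i$ transmits $m+\Delta$. That run agrees with the run on $z'$ before round $\min(\tau,\tau')$.

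Let $\mathcal A$ be the event that $\tau=\infty$ and $a$ is the correct decision for $z$. On $\mathcal A$, either $\tau=\tau'=\infty$ or $\tau'<\tau$. Hence
$$\mathbf P_z(\mathcal A)\ge\tfrac23-\mathbf P_z(\|m_i\|^2>b),\qquad \mathbf Q(\mathcal A)\le\tfrac13+\mathbf P_{z'}(\|m_i\|^2>b).$$
By (13), these probabilities differ by at least $1/4$.

Let $F=\bigcup_jF^r_{ij}$, and let $\mathcal H$ be generated by the seed, $X^F$ and $V_{\cdot i}$. No edge at $i$ is erased, so $\Delta$ and $\mathcal A$ are $\mathcal H$-measurable. By (4), the density of $\mathbf Q$ with respect to $\mathbf P_z$ on $\mathcal H$ is $\prod_j\mathbf E[\Lambda_j\mid\mathcal H]$. Pinsker's inequality and Lemma 4, with $\varepsilon^2=4b$, give
$$\frac18\le\sum_{j\in\mathcal N_i}\mathbf E\big[-\log\mathbf E[\Lambda_j\mid\mathcal H]\big]\le336\,b\sum_{j\in\mathcal N_i}D^r_{ij}+3d\,e^{-1/(8b)} .$$

All the $D^r_{ij}$ refer to the same dataset $z$. Averaging over $i\in S$ and using (12),
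$$\frac18\le1344\,b\Big(\frac{4d_rE}{n}+2\Big)+3d\,e^{-1/(8b)} .$$
For small $c_0$, we have $2688\,b+3d\,e^{-1/(8b)}\le1/16$. It follows that $b\,d_rE\ge cn$, and so $E\ge c\sqrt{\kappa n/d_r}$.

### Part 5: Reaching every agent

Choose uniformly a pair $z,z'\in\{1,3\}^n$ that differ at one agent and contain $k-1$ and $k$ threes, respectively. Their values of $\theta$ differ. Let $w_l$ be the sum of the expected energies of agent $l$ in the two runs, averaged over the pair. Then $\sum_lw_l\le2E$.

Fix $j$. With probability at least $1/2$, we have $z_j=z'_j$. In that case the two laws of the seed and the receptions of $j$ are at total variation distance at least $1/3$. One of them is thus at distance at least $1/6$ from the law in which the receptions are pure noise. Its divergence from that law is at least $1/18$ by Pinsker's inequality, and at most $\sum_{l\in\mathcal N_j}\mathbf E\|m_l\|^2/(2\sigma^2)$ by the chain rule and convexity.

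Hence $\sum_{l\in\mathcal N_j}w_l\ge\sigma^2/18$ for every $j$. Lemma 5, applied to the neighborhoods, gives $\gamma\le36(1+\log d)E/\sigma^2$. Combining this with Part 4 and undoing the scaling proves (1). ∎

## 5. Examples

We write $\approx$ for equality up to factors polynomial in $\log(nM/\delta)$, and put $r^*=\lceil\log_2\log_2d\rceil$.

**Geometric networks.** Suppose that $q=O(n/d)$. Since $n/(d+1)\le\gamma\le q$, Theorem 1 with $r=0$ gives
$$E^*\approx\sigma^2\big(n/d+\sqrt{\kappa n/d}\,\big).\tag{14}$$
This covers the complete graph and the ring lattice in which each agent is linked to its $d$ nearest agents. With high probability, it also covers the random geometric graph in the unit square with radius $\rho\le1$ and $n\rho^2\ge C\log n$. There, $O(\rho^{-2})$ small squares provide the cliques, and $d=\Theta(n\rho^2)$.

**Locally tree-like networks.** If there is no cycle of length at most $2r^*+2$, then $d_{r^*}\le2$, and
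$$E^*\approx\sigma^2(\gamma+\kappa).\tag{15}$$

The same holds with high probability for the Erdős–Rényi graph $G(n,p)$ with $2\log n\le np\le n^{1/(8\log\log n)}$. To see this, take $r=\lceil\log_2\log_2n\rceil$. A circle with three members yields two distinct short cycles sharing an edge, and hence a set of $v\le4r+2$ vertices spanning at least $v+1$ edges. The expected number of such sets is at most
$$\sum_{v\le4r+2}\binom nv\binom{\binom v2}{v+1}p^{v+1}\le\frac{(4r+2)^2(4np)^{4r+3}}{n}\longrightarrow0 .$$
So $\omega_r\le2$ and $d_r\le4$ with high probability.

**Networks of communities.** Suppose that the graph is a union of cliques of size $h$, and that every agent belongs to the same number of them. Suppose also that the agent–clique incidence graph has no cycle of length at most $4r^*+4$. Then each circle lies in one clique, so $d_{r^*}\le2h$. Lemma 5 gives $q\le(1+\log h)\,n/h$. Hence
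$$E^*\approx\sigma^2\Big(\gamma+\min\big\{\kappa,\sqrt{\kappa n/h}\big\}\Big).\tag{16}$$

For the median, (14), (15) and (16) give an energy per agent of about $\sigma^2/\sqrt d$, $\sigma^2$ and $\sigma^2/\sqrt h$, respectively. In the last family, the cost is set by the size of a community and not by the number of communities that an agent joins. These separations are asymptotic, since $d$ and $h$ must exceed the polylogarithmic factors in (1).

The lower bound also limits the running time. If the average power per agent per round is at most $P$, then $T\ge E^*/(nP)$. On the graphs in (15), every protocol for the median therefore needs $\Omega\big(\sigma^2/(P\log 2d)\big)$ rounds.

## 6. Conclusion

We have bounded the energy of exact top-$k$ selection over Gaussian links on every connected graph. The bounds agree up to polylogarithmic factors on the geometric, locally tree-like and community networks of Section 5. They show that being heard by many neighbors saves more than a logarithmic factor over the cost $\sigma^2\kappa$ only when those neighbors are joined by short paths.

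Two questions remain open. The first is to close the gap between $q$ and $n/d_r$ on graphs with many short cycles but no large cliques, such as $G(n,p)$ with $np=n^\alpha$ and $0<\alpha<1$. The second is whether (14) can be attained by agents that know neither a clique partition nor a backbone.

## 7. Auxiliary Lemmas

**Lemma 2** (Borell, 1982). *Let $g\ge0$ be bounded and measurable, let $Z$ be a standard Gaussian vector, and let $\eta\in(0,1)$. For every density $\pi$ with $\mathrm{KL}(\pi\|\phi)<\infty$,*
$$\mathbf E\log\int g\big(\sqrt\eta\,Z+\sqrt{1-\eta}\,w\big)\phi(w)\,dw\ \ge\ \frac{\log\int g^{1-\eta}\phi}{1-\eta}\ \ge\ \int\pi\log g-\frac{\mathrm{KL}(\pi\|\phi)}{1-\eta}.$$

The first inequality is Gaussian reverse hypercontractivity with exponents $0$ and $1-\eta$. The second follows from Jensen's inequality under $\pi$.

**Lemma 3** (Talagrand, 1996). *If $u$ is $\alpha$-Lipschitz and $\nu$ is a probability measure with $\mathrm{KL}(\nu\|\phi)<\infty$, then*
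$$\Big|\int u\,d\nu-\int u\,\phi\Big|\le\alpha\sqrt{2\,\mathrm{KL}(\nu\|\phi)} .$$

**Lemma 4.** *Let $V(1),\dots,V(T)$ be adapted to a filtration, with each $V(t)$ standard Gaussian and independent of the past. Let $\Delta$ be predictable, with $\|\Delta\|^2\le\varepsilon^2\le1/5$, and put $\Lambda=\exp(\langle\Delta,V\rangle-\|\Delta\|^2/2)$. If $\Delta$ is measurable with respect to a $\sigma$-algebra $\mathcal H$, then*
$$\mathbf E\big[-\log\mathbf E[\Lambda\mid\mathcal H]\big]\le84\,\varepsilon^2I(V;\mathcal H)+3e^{-1/(2\varepsilon^2)} .$$

*Proof.* Predictability gives $\mathbf E\Lambda=1$ and $\mathbf E\Lambda^{1+u}\le e^{u(1+u)\varepsilon^2/2}$ for $u>0$. Taking $u=\varepsilon^{-2}$,
$$\mathbf E(\Lambda-4)_+\le4^{-u}\,\mathbf E\Lambda^{1+u}\le\rho,\qquad\text{where }\rho=2e^{-1/(2\varepsilon^2)}\le\tfrac14 .\tag{17}$$

Let $\nu$ be the law of $V$ given $\mathcal H$, and put
$$x=\varepsilon\sqrt{2\,\mathrm{KL}(\nu\|\phi)},\qquad\lambda=\mathbf E[\Lambda\mid\mathcal H],\qquad\lambda_0=\mathbf E[\min\{\Lambda,4\}\mid\mathcal H].$$
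For fixed $\Delta$, the function $v\mapsto\min\{e^{\langle\Delta,v\rangle-\|\Delta\|^2/2},4\}$ is $4\varepsilon$-Lipschitz. Its Gaussian mean lies in $[1-\rho,1]$, by (17) applied to a deterministic $\Delta$. Lemma 3 therefore gives $|1-\lambda_0|\le4x+\rho$.

If $\lambda_0\ge1/2$, then
$$-\log\lambda\le-\log\lambda_0\le(1-\lambda_0)+(1-\lambda_0)^2\le(1-\lambda_0)+32x^2+2\rho^2 .$$
If $\lambda_0<1/2$, then $x\ge1/16$. Jensen's inequality, and Lemma 3 applied to $v\mapsto\langle\Delta,v\rangle$, then give
$$-\log\lambda\le x+\varepsilon^2/2\le42x^2 .$$

In both cases, $-\log\lambda\le(1-\lambda_0)+42x^2+2\rho^2$. The result follows by taking expectations, since $\mathbf E(1-\lambda_0)\le\rho$ by (17) and $\mathbf Ex^2=2\varepsilon^2I(V;\mathcal H)$. ∎

**Lemma 5** (Lovász, 1975). *Consider a family of subsets of a finite set, each of size at most $h$, with nonnegative weights of total $w$. If the sets containing each point have total weight at least $1$, then at most $(1+\log h)\,w$ of the sets cover all the points.*
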